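\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\tr}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\hat\beta}
\newcommand{\lov}{\bar\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{Anti-diversification and overlapping ambiguity:\\ sharp bounds in a robust dynamic mean-variance model}
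\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pham, Wei and Zhou showed that an investor with no information on correlations needs at most one risky asset, when her uncertainty on expected returns is described by ellipsoids attached to disjoint subclasses of assets. We determine how far this theorem extends when the subclasses overlap. We use their continuous-time mean-variance model, with known marginal volatilities, full correlation ambiguity, and time-independent ellipsoids around a common estimate. The gain from diversification is measured by the ratio of the robust squared Sharpe ratio of the market to that of the best single asset. For every family of subclasses, we prove that the supremum of this gain over estimates and radii is the largest Lov\'asz number in an explicit finite list of graphs. It equals one only for partitions. It equals the depth for a hierarchy. For the vertices and edges of a graph, it lies between the Hadwiger number and twice this number. We also find the optimal bound on the gain in terms of the radii, which is at most logarithmic in their spread. Nested subclasses are extremal for this bound. We solve them in closed form, and obtain markets with $d$ assets in which no strategy holding at most $d-1$ assets at a time is optimal.
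\end{abstract}

\section{Introduction}

Ambiguity about dependence is one of the standard explanations for concentrated portfolios. Its strongest form is the anti-diversification effect: if every correlation matrix is considered possible, a max-min investor gains nothing from holding more than one risky asset. Liu and Zeng \cite{LZ} obtained this effect in a one-period mean-variance model with known expected returns, see also \cite{JLTZ}. Pflug and Pohl \cite{PP} proved a similar result for given marginal laws and an unknown copula, and Liu and Liu \cite{LL} recently extended it to several nonconvex risk functionals. Correlation ambiguity in the continuous-time mean-variance problem was studied in \cite{IP}.

A second explanation is that investors know some groups of assets better than others. Uppal and Wang \cite{UW} combine ambiguity on the whole market with specific levels of ambiguity on subsets of assets. Garlappi, Uppal and Wang \cite{GUW} express such levels through confidence ellipsoids for the expected returns of subclasses. Correlations are known in both works.

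Pham, Wei and Zhou \cite{PWZ} brought the two explanations together. In their model the shape of each ellipsoid depends on the unknown correlation matrix. They reduce the dynamic problem to the minimization of a risk premium, and they show that full correlation ambiguity still leads to anti-diversification, provided that the subclasses form a partition. This hypothesis excludes a market-wide constraint combined with sector constraints, in the spirit of \cite{UW}. It also excludes a classification by both sector and country, and subclasses ordered by familiarity. To our knowledge, overlapping subclasses have not been treated under full correlation ambiguity. Table \ref{tab} locates the question.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Drift ambiguity & Correlations & Conclusion\\
\midrule
\cite{UW,GUW} & on subclasses & known & bias towards less ambiguous assets\\
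\cite{LZ} & none & fully ambiguous & one asset suffices\\
\cite{PWZ} & on disjoint subclasses & fully ambiguous & one asset suffices\\
This paper & on arbitrary subclasses & fully ambiguous & sharp bounds on the gain over one asset\\
\bottomrule
\end{tabular}
\caption{Ambiguity on subclasses and anti-diversification}
\label{tab}
\end{table}

We keep the model of \cite{PWZ}, with full correlation ambiguity and parameters constant in time, and we allow an arbitrary family $\Jc$ of subclasses. Let $R^*$ be the minimal squared risk premium of the market, and let $s$ be the best worst-case Sharpe ratio of a single asset. The excess value over a horizon $T$ is proportional to $e^{R^*T}-1$. For an investor who holds one asset at a time, it is proportional to $e^{s^2T}-1$. We therefore call $R^*/s^2$ the diversification gain, and we denote by $\gamma(\Jc)$ its supremum over all radii and all estimates with $s>0$. The contributions are threefold.

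(1) We compute $\gamma(\Jc)$ for every family, as a maximum of Lov\'asz numbers (Theorem \ref{thmmain}). We have $\gamma(\Jc)=1$ for partitions and $\gamma(\Jc)\ge2$ in all other cases. Thus the theorem of \cite{PWZ}, as a statement for arbitrary estimates and radii, extends to no other family. For a hierarchy, $\gamma(\Jc)$ is the depth (Theorem \ref{thmhier}). For the vertices and edges of a graph, it lies between the order of the largest complete minor and twice this order (Theorem \ref{thmgraph}).

(2) We show that an approximate form of anti-diversification holds for all families and all numbers of assets. If $\delta_{\min}$ and $\delta_{\max}$ are the extreme radii, $M$ is the largest absolute estimated Sharpe ratio, and $s>0$, then
\[
\frac{R^*}{s^2}\;\le\;1+\frac12\log\min\Big\{\frac{\delta_{\max}}{\delta_{\min}},\;\frac{4M}{s}\Big\}.
\]
Theorem \ref{thmsize} gives the best possible form of each of these two bounds.

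(3) We solve the problem explicitly for nested subclasses (Theorem \ref{thmnested}). An optimal portfolio is supported on the vertices of a planar convex minorant. For every $d\ge2$ there are markets in which $d-1$ assets at a time are not enough, although no correlation matrix is ruled out (Corollary \ref{corall}).

Part I contains the general theory: Section 2 sets up the problem, and Section 3 establishes the bounds. Part II turns to particular families in Section 4, and to a numerical illustration in Section 5. The Appendix contains the reduction of the dynamic problem and the remaining proofs.

\section*{Part I: Theoretical developments}

\section{Problem formulation}

\subsection{Model uncertainty setting}

There are $d$ risky assets and a bank account with zero interest. The marginal volatilities are known positive constants. After rescaling the positions we may take them equal to one. The drift vector $\beta$ is then the vector of Sharpe ratios, and the covariance matrix $C$ belongs to the set $\Cc$ of positive definite matrices with unit diagonal. For $J\subset[d]:=\{1,\dots,d\}$, we write $\beta_J$ and $C_J$ for the corresponding subvector and principal submatrix.

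A \emph{family} $\Jc$ is a set of nonempty subsets of $[d]$, called subclasses, whose union is $[d]$. Given radii $\delta=(\delta_J)_{J\in\Jc}$ with $\delta_J>0$, and an estimate $\hb\in\R^d$, the ambiguity set is
\begin{equation}\label{Theta}
\Theta=\Big\{(\beta,C)\in\R^d\times\Cc:\ (\hb-\beta)_J\tr C_J^{-1}(\hb-\beta)_J\le\delta_J^2\ \text{ for all }J\in\Jc\Big\}.
\end{equation}
Correlation ambiguity is full, since $(\hb,C)\in\Theta$ for every $C\in\Cc$. We shall often use the identity
\begin{equation}\label{var}
z\tr A^{-1}z=\max_{\kappa}\,\big(2\kappa\tr z-\kappa\tr A\kappa\big),\qquad A\text{ positive definite}.
\end{equation}
It shows that $\Theta$ is convex, and that $|\hb_i-\beta_i|\le\eps_i$ on $\Theta$, where
\[
\eps_i:=\min\{\delta_J:\ i\in J\in\Jc\}
\]
is the \emph{marginal radius} of asset $i$. This bound is reached by taking $C=I$ and moving only the $i$-th coordinate. We set
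\[
s:=\max_i\,(|\hb_i|-\eps_i)_+,\qquad M:=\max_i|\hb_i|,\qquad R^*:=\inf_{(\beta,C)\in\Theta}\beta\tr C^{-1}\beta .
\]
Since $\beta\tr C^{-1}\beta\ge\beta_i^2$ for each $i$, we always have $R^*\ge s^2$.

\subsection{Robust mean-variance problem}

The cumulated returns are given by the canonical process $B$ on the space of continuous paths from $[0,T]$ to $\R^d$ starting at zero. Let $\Pc$ be the set of laws under which $B$ is a semimartingale with absolutely continuous characteristics, whose densities $(\beta_t,C_t)$ take values in $\Theta$. A progressively measurable $\R^d$-valued process $\alpha$ belongs to the set $\Ac$ of admissible strategies if
\[
\sup_{\P\in\Pc}\E_\P\int_0^T\big(|\alpha_t\tr\beta_t|+\alpha_t\tr C_t\alpha_t\big)\,dt<\infty .
\]
Its wealth process is $X^\alpha=x_0+\int_0^\cdot\alpha_t\tr dB_t$. We write $\alpha\in\Ac_n$ if, in addition, $\alpha_t(\omega)$ has at most $n$ nonzero coordinates for every $(t,\omega)$. The selected assets may change with time and with the observed path. For a risk aversion $\lambda>0$, let
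\[
W(\alpha)=\inf_{\P\in\Pc}\big(\E_\P[X^\alpha_T]-\lambda\Var_\P(X^\alpha_T)\big),\qquad V=\sup_{\alpha\in\Ac}W(\alpha),\qquad V_n=\sup_{\alpha\in\Ac_n}W(\alpha).
\]
These values are expressed through the increasing function
\[
U(R):=x_0+\frac{e^{RT}-1}{4\lambda}.
\]

\begin{Proposition}\label{propdyn}
{\rm(i)} There exists $\kappa\in\R^d$ such that
\begin{equation}\label{cert}
2\kappa\tr\beta-\kappa\tr C\kappa\ \ge\ R^*\qquad\text{for all }(\beta,C)\in\Theta .
\end{equation}
For any such $\kappa$, the feedback strategy
\begin{equation}\label{feedback}
\alpha^*_t=\Big(x_0+\frac{e^{R^*T}}{2\lambda}-X^{\alpha^*}_t\Big)\kappa
\end{equation}
is optimal, and $V=U(R^*)$.

{\rm(ii)} We have $V_1=U(s^2)$, and $V_n\le U(ns^2)$ for every $n\ge1$.
\end{Proposition}

\noindent{\bf Proof.} See Appendix \ref{appdyn}.

\medskip

Assertion (i) is the separation principle of \cite{PWZ}, in a form that does not require the infimum $R^*$ to be attained. Together with (ii), it leads us to define
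\[
\gamma(\Jc,\delta):=\sup\Big\{\frac{R^*}{s^2}:\ \hb\in\R^d\text{ with }s>0\Big\},\qquad \gamma(\Jc):=\sup_\delta\gamma(\Jc,\delta).
\]

\subsection{Case of disjoint subclasses}

When $\Jc$ is a partition, it is shown in \cite[Section 4.1]{PWZ}, under conditions excluding ties, that $R^*=s^2$ and that an optimal strategy trades at most one asset.

Two assets are enough to see what overlap changes. Let $\Jc=\{\{1\},\{1,2\}\}$, with radii $\eps_1<\eps_2$, and let $\rho$ be the correlation. For the error $z=\hb-\beta$, the joint constraint reads
\[
z_2^2+\frac{(z_1-\rho z_2)^2}{1-\rho^2}\le\eps_2^2 .
\]
The two errors can take their largest values $\eps_1$ and $\eps_2$ together only if $\rho=\eps_1/\eps_2$. The variance of a long portfolio, however, is largest as $\rho\to1$. No scenario is worst in both respects, and a diversified investor can benefit from this conflict.

\section{Sharp bounds on the diversification gain}

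The main result of this section is a formula for $\gamma(\Jc)$. It involves the following number, due to Lov\'asz \cite{Lov}. A \emph{representation} of a graph $H$ consists of a Euclidean vector $x$ and a unit vector $v_a$ for each vertex $a$, such that $\ip{x}{v_a}\ge1$ for all $a$, and $v_a\perp v_b$ whenever $a$ and $b$ are adjacent. Let $\lov(H)$ be the minimum of $\|x\|^2$ over all representations. This is the theta function of the complement of $H$, and we call it the Lov\'asz number. It does not increase when we pass to a subgraph, and by \cite{Lov}
\begin{equation}\label{sandwich}
\omega(H)\le\lov(H)\le\chi_f(H)\le\chi(H),
\end{equation}
where $\omega$, $\chi_f$ and $\chi$ are the clique, fractional chromatic and chromatic numbers.

A \emph{ranking} is any map $r:\Jc\to\{0,1,2,\dots\}$; ties are allowed. It defines the rank of an asset and the \emph{head} of a subclass by
\[
r_i:=\min\{r(J):\ i\in J\in\Jc\},\qquad J^r:=\{i\in J:\ r_i=r(J)\}.
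\]
A head may be empty, but each asset lies in some head. The \emph{blocks} are the parts of the finest partition of $[d]$ in which no head is split. The graph $H_r$ has the blocks as vertices. Two blocks are adjacent if, for some $J\in\Jc$, one of them meets $J^r$ and the other meets $J\setminus J^r$. The rank is constant on each block, so there are no loops. Only finitely many graphs $H_r$ arise.

\begin{Theorem}[Gain of a family]\label{thmmain}
For every family $\Jc$,
\[
\gamma(\Jc)=\max_r\ \lov(H_r).
\]
In particular, $\gamma(\Jc)=1$ if $\Jc$ is a partition, and $\gamma(\Jc)\ge2$ otherwise.
\end{Theorem}

\noindent{\bf Interpretation.} A ranking describes radii of very different orders of magnitude. To make all the drift errors maximal, a scenario must correlate perfectly the assets of a head, and make them nearly uncorrelated with the rest of their subclass. The other correlations remain free, and $\lov(H_r)$ measures the gain that survives their worst choice. By Proposition \ref{propdyn}, for each integer $1\le n<\gamma(\Jc)$ there are estimates and radii for which $V_n<V$.

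\medskip

The second result shows that large gains require widely spread radii. We call $\Jc$ \emph{nested} if it is totally ordered by inclusion. For $L\ge1$, we set
\[
\Phi(L):=\frac34+\log\big(\sqrt L+\sqrt{L-1}\big)+\frac14\big(\sqrt L-\sqrt{L-1}\big)^4\ \le\ 1+\frac12\log(4L).
\]

\begin{Theorem}[Bounds for all families]\label{thmsize}
{\rm(i)} Let $a_1<\dots<a_K$ be the distinct values of the marginal radii, and let $a_0=0$. Then
\begin{equation}\label{Psi}
\gamma(\Jc,\delta)\ \le\ \sum_{k=1}^K\frac{a_k-a_{k-1}}{a_k+a_{k-1}}\ \le\ \min\Big\{K,\ 1+\frac12\log\frac{a_K}{a_1}\Big\}.
\end{equation}
The first inequality is an equality whenever $\Jc$ is nested.

{\rm(ii)} If $s>0$, then $R^*\le s^2\,\Phi(M/s)$. For any prescribed $M>s>0$, the right-hand side is the supremum of $R^*$ over all $d$, $\Jc$, $\delta$ and $\hb$ having these values of $M$ and $s$.
\end{Theorem}

The proofs rest on two lemmas. The first one uses the usual description of a correlation matrix as a Gram matrix. A \emph{configuration} is a collection of vectors $x$, $(y_J)_{J\in\Jc}$, $(v_i)_{i\in[d]}$ in a real Hilbert space, such that
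\[
\|v_i\|\le1,\qquad\|y_J\|\le\delta_J,\qquad\ip{x+y_J}{v_i}=\hb_i\qquad\text{for all }i\in J\in\Jc .
\]
Such a collection can be placed isometrically in $\R^{1+|\Jc|+d}$. We do so whenever we take limits.

\begin{Lemma}\label{lemconf}
$R^*$ is the minimum of $\|x\|^2$ over all configurations. Moreover, given a configuration and $\eta\in(0,1)$, define
\[
\beta^\eta_i=(1-\eta)\ip{x}{v_i}+\eta\hb_i,\qquad C^\eta_{ii}=1,\qquad C^\eta_{ij}=(1-\eta)\ip{v_i}{v_j}\quad(i\ne j).
\]
Then $(\beta^\eta,C^\eta)\in\Theta$. If $S\subset[d]$ is nonempty and $x'$ satisfies $\ip{x'}{v_i}=\ip{x}{v_i}$ for $i\in S$, then
\begin{equation}\label{subprem}
(\beta^\eta_S)\tr(C^\eta_S)^{-1}\beta^\eta_S\le\|x'\|^2+\eta\|\hb\|^2 .
\end{equation}
\end{Lemma}

\begin{proof}
For $\kappa\in\R^d$, put $w=\sum_i\kappa_iv_i$. Since $\|v_i\|\le1$, we have
\[
\kappa\tr C^\eta\kappa\ge(1-\eta)\|w\|^2+\eta\|\kappa\|^2 .
\]
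In particular $C^\eta\in\Cc$. If $\kappa$ is supported in $J\in\Jc$, then $\kappa\tr(\hb-\beta^\eta)=(1-\eta)\ip{y_J}{w}$, and so
\[
2\kappa\tr(\hb-\beta^\eta)-\kappa\tr C^\eta\kappa\le(1-\eta)\big(2\ip{y_J}{w}-\|w\|^2\big)\le\delta_J^2 .
\]
By \eqref{var}, $(\beta^\eta,C^\eta)\in\Theta$. If $\kappa$ is supported in $S$, then
\[
2\kappa\tr\beta^\eta-\kappa\tr C^\eta\kappa\le(1-\eta)\big(2\ip{x'}{w}-\|w\|^2\big)+\eta\big(2\kappa\tr\hb-\|\kappa\|^2\big)\le\|x'\|^2+\eta\|\hb\|^2,
\]
which gives \eqref{subprem}. With $S=[d]$, $x'=x$ and $\eta\to0$, we get $R^*\le\|x\|^2$.

Conversely, let $(\beta,C)\in\Theta$. Take for $v_i$ the columns of $C^{1/2}$, and set $x=C^{-1/2}\beta$ and $y_J=\sum_{i\in J}\big(C_J^{-1}(\hb-\beta)_J\big)_iv_i$. This is a configuration with $\|x\|^2=\beta\tr C^{-1}\beta$. Hence $R^*$ is the infimum of $\|x\|^2$, and it is attained by compactness.
\end{proof}

The second lemma eliminates the estimate $\hb$. A \emph{normalized configuration} is a collection of vectors such that
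\begin{equation}\label{norm}
\|v_i\|\le1,\qquad\|y_J\|\le1,\qquad\ip{x}{v_i}\ge1,\qquad\ip{y_J}{v_i}=\frac{\eps_i}{\delta_J}\qquad\text{for all }i\in J\in\Jc .
\end{equation}
One always exists in $L^2(0,\infty)$. Indeed, take
\begin{equation}\label{ou}
v_i=\eps_i^{-1}\one_{(0,\eps_i^2]},\qquad y_J=\delta_J^{-1}\one_{(0,\delta_J^2]} .
\end{equation}
For a nonempty $S\subset[d]$, let $b_1<\dots<b_m$ be the distinct values of $(\eps_i)_{i\in S}$, and let $b_0=0$. Let $x^S$ be equal to $1/(b_k+b_{k-1})$ on $(b_{k-1}^2,b_k^2]$, and to zero after $b_m^2$. Then
\begin{equation}\label{xS}
\ip{x^S}{v_i}=1\quad(i\in S),\qquad\|x^S\|^2=\sum_{k=1}^m\frac{b_k-b_{k-1}}{b_k+b_{k-1}}\le|S| .
\end{equation}
The vectors \eqref{ou} and $x=x^{[d]}$ satisfy \eqref{norm}.

\begin{Lemma}\label{lemnorm}
$\gamma(\Jc,\delta)$ is the minimum of $\|x\|^2$ over all normalized configurations.
\end{Lemma}

\begin{proof}
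The minimum exists by compactness; call it $\gamma'$. Take a normalized configuration and any $\hb$. Since $|\hb_i|\le s+\eps_i$, the numbers $c_i=\hb_i/(s\ip{x}{v_i}+\eps_i)$ lie in $[-1,1]$. Therefore
\begin{equation}\label{scale}
\big(sx,\ (\delta_Jy_J)_J,\ (c_iv_i)_i\big)
\end{equation}
is a configuration. Lemma \ref{lemconf} gives $R^*\le s^2\gamma'$, so that $\gamma(\Jc,\delta)\le\gamma'$.

For the converse, let $u>0$ and $\hb_i=\eps_i+u$ for all $i$, so that $s=u$. Let $(x^u,y^u,v^u)$ be a minimizing configuration. Then $\|x^u/u\|^2\le\gamma(\Jc,\delta)<\infty$. Choosing $J\ni i$ with $\delta_J=\eps_i$, we find
\[
\ip{x^u}{v^u_i}=\eps_i+u-\ip{y^u_J}{v^u_i}\ge u .
\]
For every $J\ni i$, we also have $\ip{y^u_J}{v^u_i}=\eps_i+u-\ip{x^u}{v^u_i}\to\eps_i$ as $u\to0$. Any limit point of $(x^u/u,(y^u_J/\delta_J)_J,(v_i^u)_i)$ thus satisfies \eqref{norm}, and $\gamma'\le\gamma(\Jc,\delta)$.
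\end{proof}

\begin{Remark}[Given radii]\label{remone}
We have $\gamma(\Jc,\delta)=1$ if and only if $i\mapsto\eps_i$ is constant on each subclass. Indeed, $\|x\|=1$ in \eqref{norm} forces $v_i=x$ for all $i$, and then $\eps_i=\delta_J\ip{y_J}{x}$ for $i\in J$. For the converse, take all $v_i$ equal to a unit vector $x$, and $y_J=(\eps_i/\delta_J)x$ for any $i\in J$. In particular, if one adds a market-wide ellipsoid to a partition with unequal radii, anti-diversification fails for some estimate, however large the new radius is. \hfill$\lozenge$
\end{Remark}

\noindent{\bf Proof of Theorem \ref{thmmain}.}

\smallskip
\noindent$\bullet$ {\it Step 1. Lower bound.} Fix a ranking $r$, and take $\delta_J=N^{r(J)}$ with $N>1$. Then $\eps_i=N^{r_i}$. For $i\in J$, the ratio $\eps_i/\delta_J$ tends to $\one_{\{i\in J^r\}}$ as $N\to\infty$. For each $N$, choose a minimizer in Lemma \ref{lemnorm}. It satisfies $\|x\|^2\le\gamma(\Jc)$, and $\gamma(\Jc)\le d$ by \eqref{xS}. A limit point consists of vectors with $\|v_i\|\le1$, $\|y_J\|\le1$, $\ip{x}{v_i}\ge1$, and
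\[
\|x\|^2\le\gamma(\Jc),\qquad\ip{y_J}{v_i}=\one_{\{i\in J^r\}}\quad(i\in J\in\Jc).
\]
If $i\in J^r$, then $v_i=y_J$ and this is a unit vector. Hence all the $v_i$ are unit vectors, and $v_i$ depends only on the block of $i$. If moreover $j\in J\setminus J^r$, then $\ip{v_i}{v_j}=\ip{y_J}{v_j}=0$. We have obtained a representation of $H_r$, so $\lov(H_r)\le\gamma(\Jc)$.

\smallskip
\noindent$\bullet$ {\it Step 2. Upper bound.} Fix arbitrary radii, with distinct values $D_1<\dots<D_p$. We average over a random ranking. The construction uses, on a logarithmic scale, the classical fact that $e^{-|a-b|}$ is the probability that no point of a unit Poisson process separates $a$ from $b$. Let $\xi_1,\dots,\xi_{p-1}$ be independent $\{0,1\}$-valued variables with $\P(\xi_k=0)=D_k/D_{k+1}$, and set
\[
r(J)=\sum_{k:\,D_k<\delta_J}\xi_k .
\]
This is a nondecreasing function of $\delta_J$, so $r_i=\sum_{k:\,D_k<\eps_i}\xi_k$. An asset $i\in J$ lies in $J^r$ exactly when $\xi_k=0$ for all $k$ with $\eps_i\le D_k<\delta_J$. The product of these probabilities telescopes:
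\begin{equation}\label{tele}
\P(i\in J^r)=\frac{\eps_i}{\delta_J},\qquad i\in J\in\Jc .
\end{equation}
For each of the finitely many outcomes $r$, choose an optimal representation of $H_r$ in $\R^{d+1}$. Call $x(r)$ its distinguished vector, and $v_i(r)$ the vector of the block containing $i$. Let $y_J(r)$ be the vector of the block containing $J^r$ if $J^r\neq\emptyset$, and zero otherwise. By the definition of $H_r$,
\[
\ip{y_J(r)}{v_i(r)}=\one_{\{i\in J^r\}},\qquad i\in J\in\Jc .
\]
Now regard $x$, $y_J$ and $v_i$ as random vectors, with the inner product $\E\ip{\cdot}{\cdot}$. By \eqref{tele} they form a normalized configuration. Lemma \ref{lemnorm} yields
\[
\gamma(\Jc,\delta)\le\E\big[\lov(H_r)\big]\le\max_r\lov(H_r).
\]

\noindent$\bullet$ {\it Step 3. Partitions.} If $\Jc$ is a partition, then $J^r=J$ for all $J$ and $r$. Hence $H_r$ has no edge and $\lov(H_r)=1$. Otherwise there are intersecting subclasses $J,J'$ with $J\not\subset J'$. Give rank $0$ to $J'$, rank $1$ to $J$, and rank $2$ to all other subclasses. Then $J^r=J\setminus J'$ and $J\setminus J^r=J\cap J'$ are both nonempty. So $H_r$ has an edge, and $\lov(H_r)\ge2$. \qed

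\medskip

\noindent{\bf Proof of Theorem \ref{thmsize}.} We prove the inequalities here. Their optimality follows from the explicit solution for nested families, and is proved in Appendix \ref{appsharp}.

(i) The first inequality in \eqref{Psi} is Lemma \ref{lemnorm} combined with \eqref{xS} for $S=[d]$. The first term of the sum equals one. For $k\ge2$, the $k$-th term is $\tanh\big(\frac12\log(a_k/a_{k-1})\big)$, and $\tanh u\le\min(1,u)$ for $u\ge0$.

(ii) We claim that for every measurable $\tau:(0,\infty)\to[0,1]$,
\begin{equation}\label{test}
\int_0^{\hb_i^2}\tau(q)^2dq\le\eps_i^2\ \text{ for all }i\qquad\Longrightarrow\qquad R^*\le\int_0^{M^2}(1-\tau(q))^2dq .
\end{equation}
To see this, let $M_J=\max_{i\in J}|\hb_i|$, and consider in $L^2(0,M^2)$ the vectors
\begin{equation}\label{bm}
x=1-\tau,\qquad y_J=\tau\one_{(0,M_J^2]},\qquad v_i=\hb_i^{-1}\one_{(0,\hb_i^2]},
\end{equation}
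with $v_i=0$ if $\hb_i=0$. For $i\in J$, the function $x+y_J$ equals one on the support of $v_i$, so $\ip{x+y_J}{v_i}=\hb_i$. If $j\in J$ attains $M_J$, then $\|y_J\|\le\eps_j\le\delta_J$. Thus \eqref{bm} is a configuration, and \eqref{test} follows from Lemma \ref{lemconf}.

Let $g(q)=(\sqrt q-s)_+^2$ and $\tau=\sqrt{g'}$, that is, $\tau(q)^2=(1-s/\sqrt q)_+$. The hypothesis of \eqref{test} holds because $|\hb_i|-s\le\eps_i$. The substitution $q=s^2u^2$ gives
\begin{equation}\label{intPhi}
\int_0^{M^2}\big(1-\sqrt{g'(q)}\big)^2dq=s^2\Big(1+2\int_1^{M/s}\big(\sqrt u-\sqrt{u-1}\big)^2du\Big)=s^2\,\Phi(M/s),
\end{equation}
since $\Phi(1)=1$ and $\Phi'(u)=2(\sqrt u-\sqrt{u-1})^2$. \qed

\paragraph{Conclusion of Part I.} Partitions are the only families for which one asset suffices for all estimates and radii. For the other families, the gain is limited both by the pattern of overlaps and by the spread of the radii. The decision to enter the market is not affected by overlap: the inequality $R^*\le s^2\gamma'$ in the proof of Lemma \ref{lemnorm} also holds when $s=0$, so $R^*>0$ if and only if $s>0$.

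\section*{Part II: Applications}

\section{Applications and examples}

\subsection{Nested subclasses and explicit solution}

Represent asset $i$ by the point $(\hb_i^2,\eps_i^2)$ of the plane. We follow the lower convex hull of these points from the origin, for as long as its slope is less than one. This is the convex minorant construction familiar from isotonic regression \cite{BBBB}.

Precisely, start from $(q_0,p_0)=(0,0)$. Given $(q_{k-1},p_{k-1})$, minimize the slope
\[
\frac{\eps_i^2-p_{k-1}}{\hb_i^2-q_{k-1}}\qquad\text{over the assets }i\text{ with }\hb_i^2>q_{k-1}.
\]
If there is no such asset, or if the minimum is at least one, stop and set $m=k-1$. Otherwise, let $i_k$ be a minimizer with the largest $\hb_i^2$, let $\tau_k^2$ be the minimal slope, and set $(q_k,p_k)=(\hb_{i_k}^2,\eps_{i_k}^2)$.

The first slope is positive. The slopes increase strictly, since otherwise $i_{k+1}$ would have been preferred to $i_k$. Hence
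\[
0<\tau_1<\dots<\tau_m<\tau_{m+1}:=1 .
\]

\begin{Theorem}[Nested subclasses]\label{thmnested}
For every family $\Jc$,
\begin{equation}\label{Rbar}
R^*\ \le\ \bar R:=\sum_{k=1}^m\Big(\sqrt{q_k-q_{k-1}}-\sqrt{p_k-p_{k-1}}\Big)^2 .
\end{equation}
If $\Jc$ is nested, then $R^*=\bar R$, and the strategy \eqref{feedback} is optimal with
\[
\kappa_{i_k}=(\tau_{k+1}-\tau_k)\,\hb_{i_k}\quad(1\le k\le m),\qquad\kappa_i=0\ \text{ for all other }i .
\]
\end{Theorem}

\noindent{\bf Proof.} See Appendix \ref{appnested}.

\begin{Corollary}[Full diversification]\label{corall}
Let $d\ge2$, and give the subclass $\{1,\dots,i\}$ the radius $(2d)^{i-d}$, for $1\le i\le d$. Let $\hb_i=(2d)^{i-d}+u$. For all sufficiently small $u>0$, we have $V_{d-1}<V$.
\end{Corollary}

\noindent{\bf Proof.} See Appendix \ref{appsharp}.

\begin{Remark}[Financial interpretation]
In a nested market, the investor combines assets that have a modest but reliable estimate with assets that have a higher but less reliable one. Every position has the sign of the estimated Sharpe ratio. Among all families with the same estimates and marginal radii, nested ones give the highest value.

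The Gram matrix of the vectors $v_i$ in \eqref{bm} has entries $\min(\hb_i^2,\hb_j^2)/(\hb_i\hb_j)$. These are the Sharpe ratio proximities introduced in \cite{PWZ}. If the $|\hb_i|$ are distinct and nonzero, this matrix belongs to $\Cc$, and we may let $\eta\to0$ in Lemma \ref{lemconf} without leaving $\Theta$. The proof of Theorem \ref{thmnested} then shows that, for a nested family, the matrix of proximities is a worst-case correlation matrix, whatever the radii. \hfill$\lozenge$
\end{Remark}

\subsection{Hierarchies and cross-classifications}

A family is a \emph{hierarchy} if any two of its subclasses are disjoint or comparable by inclusion. Its \emph{depth} is the largest number of subclasses in a chain.

\begin{Theorem}[Hierarchies]\label{thmhier}
If $\Jc$ is a hierarchy of depth $\ell$, then $\gamma(\Jc)=\ell$.
\end{Theorem}

\noindent{\bf Proof.} See Appendix \ref{apphier}.

\begin{Remark}[Financial interpretation]
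With at least two disjoint sectors and one market-wide constraint, the sharp constant is two, regardless of the number of assets.

Crossed classifications behave differently, although each asset again belongs to only two subclasses. Index $d=k^2$ assets, $k\ge2$, by a sector $a\in[k]$ and a country $b\in[k]$, and take all sectors and all countries as subclasses. Give rank $j$ to the $j$-th sector and to the $j$-th country. The blocks are the sets $\{(a,b):\min(a,b)=j\}$. They are pairwise adjacent, because the $j$-th sector meets every earlier block. Hence $\gamma(\Jc)\ge\sqrt d$, while \eqref{Psi} gives $\gamma(\Jc)\le2\sqrt d$. \hfill$\lozenge$
\end{Remark}

\subsection{Networks of assets}

The \emph{overlap graph} $G$ of $\Jc$ has vertex set $[d]$, and joins two assets when some subclass contains both. A \emph{contraction} of $G$ is obtained by partitioning the vertices into connected sets and shrinking each set to a vertex. A \emph{minor} is a subgraph of a contraction. The \emph{Hadwiger number} $h(G)$ is the largest order of a complete minor of $G$.

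\begin{Theorem}[Networks]\label{thmgraph}
Let $G$ be the overlap graph of $\Jc$, and let $\Gamma(G)$ be the maximum of $\lov(H)$ over all minors $H$ of $G$. Then $\gamma(\Jc)\le\Gamma(G)$, with equality if $\Jc$ contains all singletons and all edges of $G$. Moreover,
\[
h(G)\le\Gamma(G)\le2h(G),\qquad\text{and}\qquad\Gamma(G)=h(G)\ \text{ if }h(G)\le5 .
\]
\end{Theorem}

\noindent{\bf Proof.} See Appendix \ref{appgraph}.

\begin{Remark}[Financial interpretation]
Suppose that the investor has a confidence interval for each asset and a confidence ellipse for each edge of a network. The sharp constant is $2$ for a tree with at least one edge, and $3$ for a cycle. It is at most $4$ for any planar network.

Small subclasses with few overlaps do not by themselves keep the gain bounded. Consider $d=k(k-1)$ assets $(a,b)$, with $a\ne b$ in $[k]$. For each $a$, arrange the assets $(a,\cdot)$ along a path, and then join $(a,b)$ to $(b,a)$ for all $a\neq b$. All degrees are at most three. Contracting the paths gives a complete graph of order $k$, so $\gamma(\Jc)\ge k>\sqrt d$. \hfill$\lozenge$
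\end{Remark}

\section{Numerical illustration}

Take two assets with $\hb=(0.25,\,0.65)$ and marginal radii $\eps=(0.1,\,0.505)$. Their individual worst-case Sharpe ratios are $0.15$ and $0.145$.

\smallskip
\noindent$\bullet$ A first investor attaches these radii to the subclasses $\{1\}$ and $\{2\}$. She is covered by \cite{PWZ}, holds only the first asset, and obtains $R^*=s^2=0.0225$.

\smallskip
\noindent$\bullet$ A second investor attaches them to $\{1\}$ and $\{1,2\}$. She admits the same range for each drift and for the correlation. Theorem \ref{thmnested} gives $\tau_1=0.4$, $\tau_2=0.825$, and
\[
\kappa=(0.10625,\ 0.11375),\qquad R^*=0.15^2+(0.6-0.495)^2=1.49\,s^2 .
\]
She divides her risk almost equally between the two assets.

\smallskip
With more assets, the gain is limited by Theorem \ref{thmsize}(ii). To two decimals, $\Phi(2)=1.64$, $\Phi(5)=2.19$, $\Phi(10)=2.57$ and $\Phi(100)=3.74$. Thus, as long as $s\ge M/10$, the best single asset secures more than $62\%$ of the robust instantaneous Sharpe ratio $\sqrt{R^*}$, for every $d$ and every family.

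\paragraph{Conclusion of Part II.} Overlap can produce a well-diversified optimal portfolio at moderate parameter values, whereas large gains occur only when $s$ is very small relative to $M$. We do not know whether $\Gamma(G)=h(G)$ for every graph. This is equivalent to the inequality $\lov(H)\le h(H)$ for all graphs $H$. The stronger inequalities with $\chi$ (Hadwiger's conjecture) or $\chi_f$ in place of $\lov$ are disproved in the recent preprint \cite{OAI}.

\appendix
\section*{Appendix}

\section{Reduction to the minimal risk premium}\label{appdyn}

We prove Proposition \ref{propdyn}. For $\theta=(\beta,C)$, write $f(\kappa,\theta)=2\kappa\tr\beta-\kappa\tr C\kappa$.

\smallskip
\noindent$\bullet$ {\it Step 1. A lower bound for feedback strategies.} This step follows the verification argument of \cite[Section 3]{PWZ}. Suppose that $f(\kappa,\cdot)\ge R\ge0$ on $\Theta$. Let
\[
A=\frac{e^{RT}}{2\lambda},\qquad Z_t=\exp\Big(-\kappa\tr B_t-\frac12\langle\kappa\tr B\rangle_t\Big),\qquad\alpha_t=AZ_t\kappa,
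\]
with a version of the quadratic variation common to all laws in $\Pc$, see \cite{Kar}. Then $X^\alpha=x_0+A(1-Z)$, so $\alpha_t=(x_0+A-X^\alpha_t)\kappa$. Under $\P\in\Pc$, the drift of $Z^2$ is $-Z_t^2f(\kappa,(\beta_t,C_t))$. Hence $e^{Rt}Z_t^2$ is a nonnegative local supermartingale, and $\E_\P[Z_t^2]\le e^{-Rt}$. As $\Theta$ is bounded, $\alpha\in\Ac$. With $z=\E_\P[Z_T]$, we obtain
\[
\E_\P[X^\alpha_T]-\lambda\Var_\P(X^\alpha_T)\ge x_0+A-\lambda A^2e^{-RT}+\big(\lambda A^2z^2-Az\big)\ge x_0+\frac A2-\frac1{4\lambda}=U(R).
\]
Thus $W(\alpha)\ge U(R)$.

\smallskip
\noindent$\bullet$ {\it Step 2. An upper bound from one scenario.} Fix $(\beta,C)\in\Theta$, and work under the law with these constant characteristics. Suppose that $\alpha\in\Ac$ and $R\ge0$ satisfy
\begin{equation}\label{cs}
(\alpha_t\tr\beta)^2\le R\,\alpha_t\tr C\alpha_t\qquad\text{for all }(t,\omega).
\end{equation}
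Let $\mu=\E[X^\alpha_T]-x_0$, $c=\mu+1/(2\lambda)$ and $Y=x_0+c-X^\alpha$. Since $C$ is positive definite, $\E\int_0^T\|\alpha_t\|^2dt<\infty$. It\^o's formula gives, for almost every $t$,
\[
\frac{d}{dt}\E[Y_t^2]=\E\big[\alpha_t\tr C\alpha_t-2Y_t\,\alpha_t\tr\beta\big]\ge-R\,\E[Y_t^2].
\]
Therefore $\Var(X^\alpha_T)+1/(4\lambda^2)=\E[Y_T^2]\ge c^2e^{-RT}$, and
\[
W(\alpha)\le x_0+\mu-\lambda\Var(X^\alpha_T)\le x_0+c-\lambda c^2e^{-RT}-\frac1{4\lambda}\le U(R).
\]

\noindent$\bullet$ {\it Step 3. Proof of (i).} The closure $\bar\Theta$ is convex and compact. The function $f$ is continuous, concave in $\kappa$ and affine in $\theta$. By the minimax theorem \cite{Sion},
\[
\sup_\kappa\min_{\theta\in\bar\Theta}f(\kappa,\theta)=\min_{\theta\in\bar\Theta}F(\theta),\qquad F(\theta):=\sup_\kappa f(\kappa,\theta).
\]
The function $F$ is convex, and equals $\beta\tr C^{-1}\beta$ on $\Theta$. Let $\theta\in\bar\Theta$ and $\eta\in(0,1)$. The point $(1-\eta)\theta+\eta(\hb,I)$ of $\bar\Theta$ has a positive definite matrix component, so it lies in $\Theta$ by continuity of the constraints. Hence $R^*\le(1-\eta)F(\theta)+\eta\|\hb\|^2$. Letting $\eta\to0$ shows that $\min_{\bar\Theta}F=R^*$.

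The supremum over $\kappa$ is attained, because $\kappa\mapsto\min_{\bar\Theta}f(\kappa,\cdot)$ is continuous and bounded above by $2\kappa\tr\hb-\|\kappa\|^2$. This proves \eqref{cert}. By Step 1, the strategy \eqref{feedback} achieves at least $U(R^*)$. On the other hand, for every $(\beta,C)\in\Theta$, every strategy satisfies \eqref{cs} with $R=\beta\tr C^{-1}\beta$. Step 2 then gives $V\le U(R^*)$.

\smallskip
\noindent$\bullet$ {\it Step 4. Proof of (ii).} Start from the vectors \eqref{ou} and $x=x^{[d]}$, form the configuration \eqref{scale}, and let $(\beta^\eta,C^\eta)$ be the scenario of Lemma \ref{lemconf}. For $1\le|S|\le n$, we may take $x'=sx^S$ in \eqref{subprem}, and \eqref{xS} gives
\[
(\beta^\eta_S)\tr(C^\eta_S)^{-1}\beta^\eta_S\le ns^2+\eta\|\hb\|^2 .
\]
The scenario does not depend on $S$. By the Cauchy--Schwarz inequality, every $\alpha\in\Ac_n$ satisfies \eqref{cs} in this scenario, with $R=ns^2+\eta\|\hb\|^2$. Letting $\eta\to0$, we get $V_n\le U(ns^2)$.

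Finally, let $i$ attain the maximum in the definition of $s$. Take $\kappa_i=s\,\mathrm{sign}(\hb_i)$ and $\kappa_j=0$ for $j\ne i$. Then $f(\kappa,\cdot)\ge s^2$ on $\Theta$, and Step 1 gives $V_1\ge U(s^2)$. \qed

\section{Proofs of the results of Part II}

\subsection{Proof of Theorem \ref{thmnested}}\label{appnested}

Let $\tau=\tau_k$ on $(q_{k-1},q_k]$, and $\tau=1$ on $(q_m,\infty)$. Then $\int_0^{q_k}\tau^2=p_k$. The hypothesis of \eqref{test} holds: it follows from the minimality of $\tau_k^2$ if $\hb_i^2\in(q_{k-1},q_k]$, and from the stopping rule if $\hb_i^2>q_m$. Hence
\[
R^*\le\sum_{k=1}^m(1-\tau_k)^2(q_k-q_{k-1})=\bar R .
\]

Assume now that $\Jc$ is nested. We show that the vector $\kappa$ of the statement satisfies $f(\kappa,\cdot)\ge\bar R$ on $\Theta$. By \eqref{var}, this gives $R^*\ge\bar R$, and the optimality then follows from Proposition \ref{propdyn}. We may assume that $m\ge1$.

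Choose $J_k\ni i_k$ with $\delta_{J_k}^2=p_k$. For $j<k$ we have $\delta_{J_j}<\eps_{i_k}$, so $i_k\notin J_j$. As the family is nested, $J_j\subset J_k$. Thus $J_k$ contains $i_1,\dots,i_k$.

Let $u_k\in\R^d$ have coordinate $\hb_{i_k}$ at $i_k$ and zero elsewhere, and let $u_0=0$. Define
\[
\Delta_k=u_k-u_{k-1},\qquad z_k=\sum_{j\le k}\tau_j\Delta_j,\qquad c_k=\tau_{k+1}-\tau_k,\qquad\mu_k=\frac1{\tau_k}-\frac1{\tau_{k+1}}>0 .
\]
Since $\sum_{k\ge j}c_k=1-\tau_j$ and $\sum_{k\ge j}\mu_k=1/\tau_j-1$, we have
\[
\kappa=\sum_kc_ku_k=\sum_j(1-\tau_j)\Delta_j=\sum_k\mu_kz_k .
\]
We claim the matrix identity
\begin{equation}\label{key}
\kappa\kappa\tr+\sum_k\mu_kz_kz_k\tr=\sum_kc_ku_ku_k\tr .
\end{equation}
Indeed, for $j\le l$, the coefficient of $\Delta_j\Delta_l\tr$ (and of its transpose) on the left is
\[
(1-\tau_j)(1-\tau_l)+\tau_j\tau_l\Big(\frac1{\tau_l}-1\Big)=1-\tau_l,
\]
and on the right it is $\sum_{k\ge l}c_k=1-\tau_l$.

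The right-hand side of \eqref{key} is diagonal, so the correlations disappear when we take the trace against $C\in\Cc$:
\[
\kappa\tr C\kappa+\sum_k\mu_k\,z_k\tr Cz_k=\sum_kc_kq_k=\kappa\tr\hb .
\]
Let $(\beta,C)\in\Theta$. As $z_k$ is supported in $J_k$, \eqref{var} gives $2z_k\tr(\hb-\beta)\le z_k\tr Cz_k+p_k$. Consequently,
\begin{align*}
2\kappa\tr\beta-\kappa\tr C\kappa
&\ge2\kappa\tr\hb-\sum_k\mu_k\big(z_k\tr Cz_k+p_k\big)-\kappa\tr C\kappa
=\sum_kc_kq_k-\sum_k\mu_kp_k\\
&=\sum_j\Big[(1-\tau_j)-\Big(\frac1{\tau_j}-1\Big)\tau_j^2\Big](q_j-q_{j-1})=\bar R,
\end{align*}
where we summed by parts and used $p_j-p_{j-1}=\tau_j^2(q_j-q_{j-1})$. \qed

\subsection{Optimality in Theorem \ref{thmsize} and proof of Corollary \ref{corall}}\label{appsharp}

Let $\Jc$ be nested, with distinct marginal radii $a_1<\dots<a_K$. Given $s>0$, take $\hb_i=\eps_i+s$. All the points $(\hb_i^2,\eps_i^2)$ lie on the graph of $g(q)=(\sqrt q-s)_+^2$. This function is convex, vanishes at zero, is strictly convex on $[s^2,\infty)$, and has slope less than one. The construction of Section 4.1 therefore gives $m=K$ and $(q_k,p_k)=((a_k+s)^2,a_k^2)$ for $1\le k\le K$. By Theorem \ref{thmnested},
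\begin{equation}\label{lim}
\frac{R^*}{s^2}=1+\sum_{k=2}^K(a_k-a_{k-1})\bigg(\frac{\sqrt{a_k+a_{k-1}+2s}-\sqrt{a_k+a_{k-1}}}{s}\bigg)^2\ \xrightarrow[s\to0]{}\ \sum_{k=1}^K\frac{a_k-a_{k-1}}{a_k+a_{k-1}} .
\end{equation}
This proves the equality case in Theorem \ref{thmsize}(i).

In Corollary \ref{corall} we have $s=u$, and the limit in \eqref{lim} equals
\[
1+(d-1)\,\frac{2d-1}{2d+1}>d-1 .
\]
For small $u$, Proposition \ref{propdyn} gives $V_{d-1}\le U((d-1)s^2)<U(R^*)=V$.

For Theorem \ref{thmsize}(ii), fix $M>s>0$. Give the subclass $\{1,\dots,i\}$ the radius $a_i=i(M-s)/d$, for $1\le i\le d$, and let $\hb_i=a_i+s$. These data have the prescribed values of $M$ and $s$. The slope $\tau_k^2$ is the average of $g'$ over $(q_{k-1},q_k]$. The function $g'$ is continuous on $[0,M^2]$ and vanishes on $[0,s^2]$. As $d\to\infty$, we have $q_1\to s^2$, and the lengths of the other intervals tend to zero uniformly. The step function $\tau^2$ therefore converges uniformly to $g'$ on $(0,M^2]$. By \eqref{intPhi},
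\[
R^*=\int_0^{M^2}(1-\tau(q))^2dq\ \longrightarrow\ s^2\,\Phi(M/s),
\]
which completes the proof. \qed

\subsection{Proof of Theorem \ref{thmhier}}\label{apphier}

Let $J_1\subsetneq\dots\subsetneq J_\ell$ be a chain in $\Jc$, and put $J_0=\emptyset$. Give rank $k$ to $J_k$, and rank $\ell+1$ to the other subclasses. The head of $J_k$ is $J_k\setminus J_{k-1}$. The blocks containing these $\ell$ heads are pairwise adjacent, so $\gamma(\Jc)\ge\ell$ by Theorem \ref{thmmain} and \eqref{sandwich}.

For the converse, it suffices to colour each $H_r$ with $\ell$ colours. The subclasses containing an asset $i$ form a chain. Let $L(i)$ be the largest one whose head contains $i$.

If $i,j\in J^r$, then $j\in J\subset L(i)$ and $r_j=r_i=r(L(i))$. So $j$ lies in the head of $L(i)$, and $L(i)\subset L(j)$. By symmetry $L(i)=L(j)$. Hence $L$ is constant on each block.

If $i\in J^r$ and $j\in J\setminus J^r$, then $r(L(j))=r_j<r_i$, so $i\notin L(j)$. Both $L(i)$ and $L(j)$ contain $j$, so they are comparable, and $L(j)\subsetneq L(i)$.

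Colour the block of $i$ by the number of subclasses that contain $L(i)$. This number lies in $\{1,\dots,\ell\}$, and adjacent blocks receive different colours. \qed

\subsection{Proof of Theorem \ref{thmgraph}}\label{appgraph}

Each head is a clique of $G$, so each block is connected in $G$. Two blocks that are adjacent in $H_r$ meet a common subclass, and so they are joined by an edge of $G$. Hence $H_r$ is a minor of $G$, and Theorem \ref{thmmain} gives $\gamma(\Jc)\le\Gamma(G)$.

Suppose that $\Jc$ contains all singletons and all edges of $G$. Let $A_1,\dots,A_n$ be a partition of $[d]$ into connected sets, and define
\[
r(J)=\max\{k:\ J\cap A_k\ne\emptyset\}.
\]
Since the singletons belong to $\Jc$, we have $r_i=k$ for $i\in A_k$. Thus $J^r=J\cap A_{r(J)}$. Every head lies within one $A_k$, and every edge inside $A_k$ is a head. The blocks are therefore exactly $A_1,\dots,A_n$. An edge of $G$ between $A_k$ and $A_l$, with $k>l$, has its endpoint in $A_k$ as head, so it makes these blocks adjacent. It follows that $H_r$ is the contraction defined by the partition. Every minor is a subgraph of a contraction, so $\gamma(\Jc)\ge\Gamma(G)$.

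The inequality $\Gamma(G)\ge h(G)$ follows from \eqref{sandwich}. For the upper bounds we use two known results. Reed and Seymour \cite{RS} proved that $\chi_f(H)\le2h(H)$ for every graph $H$. Also, $\chi(H)\le h(H)$ whenever $h(H)\le5$; the last case is due to Robertson, Seymour and Thomas \cite{RST}, who also review the earlier ones. Since $h(H)\le h(G)$ for every minor $H$ of $G$, we conclude by \eqref{sandwich}. \qed

\begin{thebibliography}{99}
\small

\bibitem{BBBB} Barlow, R.E., Bartholomew, D.J., Bremner, J.M., \& Brunk, H.D. (1972). \emph{Statistical Inference under Order Restrictions}. Wiley.

\bibitem{GUW} Garlappi, L., Uppal, R., \& Wang, T. (2007). Portfolio selection with parameter and model uncertainty: a multi-prior approach. \emph{Review of Financial Studies}, 20, 41--81.

\bibitem{IP} Ismail, A., \& Pham, H. (2019). Robust Markowitz mean-variance portfolio selection under ambiguous covariance matrix. \emph{Mathematical Finance}, 29, 174--207.

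\bibitem{JLTZ} Jiang, J., Liu, J., Tian, W., \& Zeng, X. (2022). Portfolio concentration, portfolio inertia, and ambiguous correlation. \emph{Journal of Economic Theory}, 203.

\bibitem{Kar} Karandikar, R.L. (1995). On pathwise stochastic integration. \emph{Stochastic Processes and their Applications}, 57, 11--18.

\bibitem{LZ} Liu, J., \& Zeng, X. (2016). Correlation ambiguity. Working paper.

\bibitem{LL} Liu, P., \& Liu, Y. (2026). Portfolio diversification and concentration under dependence uncertainty: a majorization approach. arXiv:2609.04496.

\bibitem{Lov} Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory}, 25, 1--7.

\bibitem{OAI} OpenAI (2026). A counterexample to Hadwiger's conjecture. Preprint, github.com/openai/math.

\bibitem{PP} Pflug, G.Ch., \& Pohl, M. (2018). A review on ambiguity in stochastic portfolio optimization. \emph{Set-Valued and Variational Analysis}, 26, 733--757.

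\bibitem{PWZ} Pham, H., Wei, X., \& Zhou, C. (2022). Portfolio diversification and model uncertainty: a robust dynamic mean-variance approach. \emph{Mathematical Finance}, 32, 349--404. arXiv:1809.01464.

\bibitem{RS} Reed, B., \& Seymour, P. (1998). Fractional colouring and Hadwiger's conjecture. \emph{Journal of Combinatorial Theory, Series B}, 74, 147--152.

\bibitem{RST} Robertson, N., Seymour, P., \& Thomas, R. (1993). Hadwiger's conjecture for $K_6$-free graphs. \emph{Combinatorica}, 13, 279--361.

\bibitem{Sion} Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 171--176.

\bibitem{UW} Uppal, R., \& Wang, T. (2003). Model misspecification and underdiversification. \emph{Journal of Finance}, 58, 2465--2486.

\end{thebibliography}

\end{document}
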